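\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\ulin}{u_{\mathrm{lin}}}
\renewcommand{\epsilon}{\varepsilon}

\title{\bfseries The Sharp Low-Frequency Rate of\\ Laplacian Optimal Transport on Periodic Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian optimal transport penalizes a coupling by its Dirichlet energies on two similarity graphs. Samberg, Hur, Khoo and Sharon showed that the optimal coupling lies within $O(\mu^{-1/2})$ of the Laplacian eigenspaces below level $\mu$. We determine how far this exponent can be improved on periodic nearest-neighbor grids, for smooth positive marginals and penalties scaled to have a continuum limit. The answer is $5/4$. For every Lipschitz cost, the relative error is $O(\mu^{-5/4})$, uniformly in the side length $N$ and the entropic parameter $\lambda\le 1$. A matching lower bound holds for \emph{every} instance in dimension $d\ge2$ whose cost is $C^1$ and satisfies a weak twist condition, provided the nonnegativity constraint is active in the continuum limit. It is valid for $\mu\le\kappa\min\{N^2,\exp(\kappa/\lambda)\}$, with $\kappa>0$ depending on the instance, and this exponential range is sharp up to the value of $\kappa$. We deduce that, for $d\ge2$ and as $N\to\infty$ and $\lambda\to0$, the best rank-$\ell$ approximation has worst-case error of order $\ell^{-5/(2d)}$. On arbitrary graphs with block-constant marginals, the optimal exponent is $1$.
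\end{abstract}

\section{Introduction}
A matching between two large point clouds is easier to store and to interpret when it can be described by a few coarse features of each cloud. Laplacian optimal transport (LapOT), as formulated by Samberg, Hur, Khoo and Sharon \cite{shks}, encourages such a description by penalizing couplings that oscillate along two similarity graphs. Their theory has two parts. If the marginals and the cost are constant on connected components, then so is the optimal coupling. For general graphs, the coupling is close to the span of the first $\ell$ Laplacian eigenvectors, with an error proportional to $\mu_{\ell+1}^{-1/2}$, where $\mu_{\ell+1}$ is the next eigenvalue.

The second statement uses only a bound on the energy of the coupling, and one may expect much more of an exact minimizer. In particular, the first statement suggests that a low-frequency cost should produce a low-frequency coupling, or at least a rapidly decaying error. We show that this expectation fails, and we find the true rate in a basic connected model. On the periodic grid of side $N$ in dimension $d$, with smooth positive marginals and penalties on the continuum scale, we prove
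\begin{equation}\label{eq:main}
\kappa\,\mu_{\ell+1}^{-5/4}\;\le\;\frac{\|\pi^\star-P_\ell\pi^\star P_\ell\|_{\mathrm F}}{\|\pi^\star\|_{\mathrm F}}\;\le\; M\,\mu_{\ell+1}^{-5/4}.
\end{equation}
Here $\pi^\star$ is the optimal coupling and $P_\ell$ projects onto the first $\ell$ eigenvectors. The upper bound needs only a Lipschitz cost and an entropic parameter $\lambda\le1$. The lower bound holds for every instance with $d\ge2$, a twisted $C^1$ cost and an active nonnegativity constraint, as long as $\mu_{\ell+1}\le\kappa\min\{N^2,\exp(\kappa/\lambda)\}$. It applies even to a squared Euclidean cost that lies exactly in the span of the first $2d+1$ eigenvectors.

The exponent comes from a free boundary. Without entropy, LapOT is an obstacle problem with marginal constraints. We show that the Laplacian of the coupling has bounded variation, and that the twist condition prevents it from passing gradually to zero at the edge of the support. The coupling thus has $5/2$ derivatives in the mean-square sense: two from the Laplacian and one half from a jump. Entropy smooths the jump only at exponentially small scales.

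Section \ref{sec:lapot} reviews earlier work and sets up the model. Section \ref{sec:theory} proves \eqref{eq:main} and examines its assumptions. Section \ref{sec:extensions} treats arbitrary low-rank approximations and arbitrary graphs.

\paragraph{Notation.}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathrm F}$ for the Frobenius inner product and norm, $\Pi_{a,b}$ for the couplings of probability vectors $a,b$, and $H(P)=-\sum_{ij}P_{ij}(\log P_{ij}-1)$. Let $\T^d=(\R/\Z)^d$ and $(f\oplus g)(x,y)=f(x)+g(y)$. The symbol $\E$ denotes the uniform average over a grid, and $\E_y$ the average over $y$ alone. The letters $M$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend only on the data $d,\epsilon_x,\epsilon_y,\alpha,\beta,c$ of Section \ref{sec:model}, and never on $N$, $\lambda$ or $\ell$. The relation $\asymp$ means equality up to such constants.

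\section{Laplacian Optimal Transport on Grids}\label{sec:lapot}

\subsection{Preliminaries: Laplacian Penalties, Obstacles, and Regularized Transport}

\paragraph{Laplacian Penalties.}
Given graph Laplacians $L_X,L_Y$, a cost matrix $C$ and weights $a,b$, the LapOT coupling is
\begin{equation}\label{eq:lapot}
\pi^\star=\operatorname*{arg\,min}_{P\in\Pi_{a,b}}\ \langle P,C\rangle+\lambda_x\langle P,L_XP\rangle+\lambda_y\langle P,PL_Y\rangle-\lambda H(P).
\end{equation}
Related penalties appear in \cite{ferradans,courty}. Let $P_{X,\ell}$ project onto the first $\ell$ eigenvectors of $L_X$. Proposition 2 of \cite{shks} states that
\begin{equation}\label{eq:source}
\|\pi^\star-P_{X,\ell}\pi^\star\|_{\mathrm F}^2\le\frac{\mathsf{gap}}{\lambda_x\mu^X_{\ell+1}},
\end{equation}
and likewise for columns, where $\mathsf{gap}$ is the difference between the optimal values of \eqref{eq:lapot} with and without the Laplacian terms. We know of no sharper published estimate of this error, and of no published lower bound.

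\paragraph{Obstacle Problems.}
For the classical obstacle problem, whose right-hand side is given, $H^2$ regularity goes back to Brezis and Stampacchia \cite{bs}. Brezis and Kinderlehrer \cite{bk} showed that the Laplacian of the solution has locally bounded variation, so the threshold of $5/2$ derivatives is familiar in that setting. We borrow the $L^1$ technique of \cite{bk,bstrauss} and a gradient truncation in the style of Caffarelli \cite{caffarelli}. The difficulty in LapOT is that the right-hand side contains two unknown dual potentials. Their regularity depends on the free boundary, and their values on it cannot be assumed nondegenerate.

\paragraph{Regularized Optimal Transport.}
Supports and potentials have been studied in detail for penalties without derivatives, such as quadratic regularization \cite{gsn,gsgk,ckx}. There the density is a pointwise function of the potentials and the cost, which is no longer true for \eqref{eq:lapot}. Step 2 of Proposition \ref{prop:rigidity} adapts the idea, used in \cite{gsn}, of differentiating the marginal equation. Gradient penalties on transport maps, rather than on densities of plans, are considered in \cite{dls}.

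\subsection{The Grid Model}\label{sec:model}
Index both clouds by $G_N=(N^{-1}\Z/\Z)^d\subset\T^d$, where $N\ge3$, and put $n=N^d$. Both similarity matrices are $N^2$ times the nearest-neighbor adjacency matrix, so $L_X=L_Y=L$. The Fourier modes $k\in\Z^d\cap(-N/2,N/2]^d$ diagonalize $L$, with eigenvalues
\begin{equation}\label{eq:eig}
\mu(k)=4N^2\sum_i\sin^2(\pi k_i/N),\qquad 16|k|^2\le\mu(k)\le40|k|^2 .
\end{equation}
In increasing order they satisfy $\mu_{\ell+1}\asymp\ell^{2/d}$ for $1\le\ell<n$. Ties in the definition of $P_\ell$ may be broken arbitrarily.

Fix $\epsilon_x,\epsilon_y>0$ and functions $\alpha,\beta,c$. We take
\[
a_x\propto\alpha(x),\quad b_y\propto\beta(y),\quad C_{xy}=c(x,y),\quad \lambda_x=\tfrac12\epsilon_xn^2,\quad\lambda_y=\tfrac12\epsilon_yn^2,\quad 0<\lambda\le1 .
\]
This scaling gives all terms of \eqref{eq:lapot} a continuum limit, after an additive constant is removed from the entropy. We study
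\[
\err_\ell=\|\pi^\star-P_\ell\pi^\star P_\ell\|_{\mathrm F}/\|\pi^\star\|_{\mathrm F},
\]
for which \eqref{eq:source} gives $\err_\ell\le M\mu_{\ell+1}^{-1/2}$ under (A1) below.

Let $A_0=-\epsilon_x\Delta_x-\epsilon_y\Delta_y$ on $\T^{2d}$, and let $\tilde c=c-\int c\,dx-\int c\,dy+\iint c$. If the entropy and the nonnegativity constraint are both dropped, the continuum problem is linear. Its solution is
\[
\ulin=\alpha\oplus\beta-1-A_0^{-1}\tilde c ,
\]
where the inverse is taken on functions of mean zero. Our assumptions are the following.
\begin{itemize}
\item[(A1)] $\alpha,\beta\in C^3(\T^d)$ are positive probability densities, and $c$ is Lipschitz.
\item[(A2)] $d\ge2$ and $c\in C^1$. For each fixed $y$ the map $x\mapsto\nabla_yc(x,y)$ is finite-to-one, and for each fixed $x$ so is $y\mapsto\nabla_xc(x,y)$.
\item[(A3)] $\min\ulin<0$, that is, the nonnegativity constraint is active.
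\end{itemize}
Assumption (A2) is a generalized twist condition in the sense of \cite{moameni}. It forces $\tilde c\not\equiv0$, so (A3) holds once $(\epsilon_x,\epsilon_y)$ is multiplied by a sufficiently small number.

\begin{remark}\label{rem:example}
Take $\alpha=\beta=1$ and $c(x,y)=\sum_i(1-\cos 2\pi(x_i-y_i))$. This is half the squared Euclidean distance for the standard embedding of $\T^d$ in $\R^{2d}$. For $d\ge2$, (A1) and (A2) hold, and (A3) holds exactly when $4\pi^2(\epsilon_x+\epsilon_y)<d$. Moreover, $C=P_{2d+1}CP_{2d+1}$.
\end{remark}

\subsection{Optimality Conditions}
Let $u=n^2\pi^\star$, viewed as a function of $z=(x,y)\in G_N^2$. Its marginal densities are $\alpha_N=na$ and $\beta_N=nb$. Put $A=\epsilon_xL_x+\epsilon_yL_y$, where the subscript indicates the variable on which $L$ acts. Up to a constant, the objective is $\E[uc+\frac12uAu+\lambda u\log u]$. The minimizer is positive, so there are potentials $f,g$, normalized by $\E f=\E g$, with
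\begin{equation}\label{eq:kkt}
h:=Au=F+\nu,\qquad F:=f\oplus g-c,\qquad\nu:=-\lambda\log u .
\end{equation}
Averaging over $y$ gives
\begin{equation}\label{eq:row}
\E_yh=p:=\epsilon_xL\alpha_N,\qquad f=p+\E_yc-\E g-\E_y\nu .
\end{equation}
Under (A1), $\kappa\le\alpha_N\le M$, and $p$ is bounded and Lipschitz uniformly in $N$. The same holds with the two clouds exchanged.

Let $e$ range over the $2d$ coordinate vectors, let $\epsilon_e\in\{\epsilon_x,\epsilon_y\}$ be the corresponding weight, and put $D_ev(z)=N(v(z+e/N)-v(z))$. We use two elementary facts:
\begin{equation}\label{eq:kato}
\E[vAw]=\sum_e\epsilon_e\E[D_ev\,D_ew],\qquad A\phi(v)\le\phi'(v)Av\quad\text{for convex }\phi .
\end{equation}
The second is Kato's inequality, in which $\phi'$ may be any subgradient.

\begin{lemma}\label{lem:bounds}
Under (A1), the functions $u,f,g,\nu,h$ and $D_eu$ are bounded in absolute value by $M$.
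\end{lemma}

The proof is in Appendix \ref{app:bounds}. Since $u\le M$ and the marginals are bounded below, there is a constant $\theta\in(0,1)$ such that
\begin{equation}\label{eq:theta}
u\ge\theta\ \text{ on at least a fraction $\theta$ of each row and of each column.}
\end{equation}

We extend grid functions to $\T^{2d}$ by making them constant on cells. The limiting problem is
\begin{equation}\label{eq:limit}
A_0u_0=h_0=f_0\oplus g_0-c+\nu_0,\qquad u_0\ge0,\quad\nu_0\ge0,\quad u_0\nu_0=0,
\end{equation}
in the sense of distributions. Here $u_0$ is Lipschitz with marginals $\alpha,\beta$, and $f_0,g_0,\nu_0$ are bounded.

\begin{lemma}\label{lem:limit}
Under (A1), the system \eqref{eq:limit} determines a unique $u_0$, and $u\to u_0$ uniformly as $N\to\infty$ and $\lambda\to0$. Along a subsequence, $f,g,\nu,h$ converge weak-$*$ in $L^\infty$ to functions satisfying \eqref{eq:limit}.
\end{lemma}
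\begin{proof}
Lemma \ref{lem:bounds} gives the compactness. Equation \eqref{eq:kkt} passes to the limit after summation by parts against a smooth function. The conditions on $\nu_0$ follow from $\nu\ge-M\lambda$ and $|u\nu|\le M\lambda$. If $u_0,u_0'$ are two solutions, then $w=u_0-u_0'$ has zero marginals. Hence $\int wA_0w=\int w(\nu_0-\nu_0')\le0$, and $w=0$.
\end{proof}

\section{Theory}\label{sec:theory}
Both bounds concern the mean-square modulus of continuity of $h$. For $t\in N^{-1}\Z$ with $t>0$, define
\begin{equation}\label{eq:omega}
\omega(t)=\sum_e\E|h(\cdot+te)-h|^2=\sum_\xi\sum_e4\sin^2(\pi t\xi_e)\,|\hat h(\xi)|^2,
\end{equation}
where $\xi=(k,k')$ runs over pairs of Fourier modes. We will show that $\omega(t)$ is of order $t$, as it is for a step function.

To pass from $h$ to $\err_\ell$, note that $|\hat u(\xi)|\asymp|\xi|^{-2}|\hat h(\xi)|$ for $\xi\ne0$, and $1\le\E u^2\le M$. The projection $u\mapsto P_\ell uP_\ell$ fixes the modes with $\max\{\mu(k),\mu(k')\}<\mu_{\ell+1}$ and annihilates those with $\max\{\mu(k),\mu(k')\}>\mu_{\ell+1}$. Hence \eqref{eq:eig} gives
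\begin{equation}\label{eq:sandwich}
\kappa\sum_{|\xi|^2>\mu_{\ell+1}}|\hat u(\xi)|^2\;\le\;\err_\ell^2\;\le\sum_{|\xi|^2\ge\mu_{\ell+1}/40}|\hat u(\xi)|^2 .
\end{equation}

\subsection{Upper Bound}
The usual $L^1$ estimate bounds the variation of $\nu$ by that of $f$, while \eqref{eq:row} bounds the variation of $f$ by that of $\nu$. Both inequalities have constant one, so together they give nothing. We break the tie by using the coupling itself as a weight.

\begin{theorem}\label{thm:upper}
Under (A1), $\err_\ell\le M\mu_{\ell+1}^{-5/4}$ for all $N\ge3$, $0<\lambda\le1$ and $1\le\ell<n$.
\end{theorem}
\begin{proof}
Let $e$ be an $x$-direction and $w=D_eu$. Since $D_eg=0$, we have $Aw=D_ef-D_ec+D_e\nu$. As $\nu$ is a decreasing function of $u$, we also have $\operatorname{sgn}(w)D_e\nu=-|D_e\nu|$. Kato's inequality therefore gives
\[
|D_e\nu|\le|D_ef|+M-A|w| .
\]
Let $U=\max u$, multiply by $\eta=1-u/U\ge0$, and average. The function $D_ef$ depends only on $x$, and $\E_y\eta=1-\alpha_N/U\le1-\kappa$. Also, $\E[\eta A|w|]=-\E[|w|h]/U$ is bounded by Lemma \ref{lem:bounds}. Thus
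\[
\E[\eta|D_e\nu|]\le(1-\kappa)\E|D_ef|+M .
\]
The weight can now be removed at bounded cost. Writing $u',\nu'$ for the values at $z+e/N$, we have
\[
u|D_e\nu|\le\min(u,u')|D_e\nu|+|u-u'|\,|D_e\nu|\le\lambda|w|+|w|\,|\nu'-\nu|\le M .
\]
Since $U\ge1$, it follows that $\E|D_e\nu|\le(1-\kappa)\E|D_ef|+M$. On the other hand, \eqref{eq:row} gives $\E|D_ef|\le\E|D_e\nu|+M$. Both quantities are therefore bounded. The $y$-directions are symmetric, so
\begin{equation}\label{eq:bv}
\E|D_eh|\le M\quad\text{for every }e .
\end{equation}
Since $h$ is bounded, \eqref{eq:bv} yields $\omega(t)\le Mt$.

For $0<\rho\le N/2$, take $t=\lceil N/(8\rho)\rceil/N\le1/\rho$. If $\rho\le|\xi_e|\le2\rho$, then $t|\xi_e|\in[1/8,3/4]$, because $|\xi_e|\le N/2$. By \eqref{eq:omega}, these modes carry at most $M/\rho$ of $\sum|\hat h|^2$. Summing over $e$ and over dyadic $\rho$ gives
\begin{equation}\label{eq:tail}
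T(R):=\sum_{|\xi|\ge R}|\hat h(\xi)|^2\le M/R\qquad(R>0).
\end{equation}
Hence $\sum_{|\xi|\ge R}|\hat u(\xi)|^2\le MR^{-5}$, and \eqref{eq:sandwich} completes the proof.
\end{proof}

The constant depends on $c$ only through its supremum norm and its Lipschitz constant. Theorem \ref{thm:upper} therefore also covers the distance-profile costs used in \cite{shks}, when the clouds are images of $G_N$ under fixed Lipschitz maps. Indeed, moving a point by a distance $s$ moves its profile by at most $s$ in $W_1$.

\subsection{Lower Bound}
The lower bound rests on a rigidity property of the limiting problem: under a twisted cost, the multiplier $\nu_0$ cannot switch on in a Lipschitz manner.

\begin{proposition}\label{prop:rigidity}
Assume (A1) and (A2). If \eqref{eq:limit} holds with $f_0,g_0,\nu_0$ Lipschitz, then $\nu_0=0$.
\end{proposition}
\begin{proof}
Since $h_0$ is Lipschitz, Schauder theory gives $u_0\in C^2$, and \eqref{eq:limit} holds pointwise. Put $F_0=f_0\oplus g_0-c$ and $\Omega=\{\nu_0>0\}$. On this open set $u_0=0$, and so $h_0=0$. Consequently,
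\[
h_0=F_0\mathbf 1_{\Omega^c},\qquad h_0\ge F_0,\qquad u_0=h_0=F_0=0\ \text{ on }\partial\Omega .
\]

\emph{Step 1: few rows are degenerate.} Let $Z$ be the set of $x$ for which $\{y:F_0(x,y)=0\}$ has positive measure. A Lipschitz function has zero gradient almost everywhere on its zero set. Hence, for $x\in Z$, the set
\[
E_x=\{y:\ g_0\text{ is differentiable at }y\text{ and }\nabla g_0(y)=\nabla_yc(x,y)\}
\]
has positive measure. By (A2), each $y$ lies in only finitely many $E_x$. If $Z$ were uncountable, infinitely many of these sets would have measure above a fixed positive number, and some $y$ would lie in infinitely many of them. So $Z$ is countable. The analogous set $Z'$ of columns is countable as well.

\emph{Step 2: $f_0$ is differentiable outside $Z$.} Fix $x\notin Z$. For almost every $y$ we have $(x,y)\notin\partial\Omega$. For such $y$, the quantity
\[
h_0(x',y)-h_0(x,y)-\mathbf 1_{\Omega^c}(x,y)\bigl(F_0(x',y)-F_0(x,y)\bigr)
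\]
vanishes when $x'$ is close to $x$. It is also $O(|x'-x|)$, uniformly in $y$. Let $B=\{y:(x,y)\notin\Omega\}$ and $p_0=\int h_0\,dy=-\epsilon_x\Delta\alpha\in C^1$. Dominated convergence gives
\[
|B|\,\bigl(f_0(x')-f_0(x)\bigr)=p_0(x')-p_0(x)+\int_B\bigl(c(x',y)-c(x,y)\bigr)dy+o(|x'-x|).
\]
Here $|B|>0$, because $\int u_0(x,y)\,dy>0$. Thus $f_0$ is differentiable at $x$. In the same way, $g_0$ is differentiable outside $Z'$.

\emph{Step 3: $\nabla F_0=0$ at each point of $\partial\Omega$ where $F_0$ is differentiable.} Suppose not. After an affine change of local coordinates, the point is $0$, the operator is $A_0=-\Delta$, and $\nabla F_0(0)$ is a positive multiple of the first coordinate vector. The Hessian of $u_0$ at its minimum $0$ is positive semidefinite and has trace $-h_0(0)=0$. Hence $u_0(z)=o(|z|^2)$.

Let $\Gamma=\{z:z_1\ge|z|/\sqrt{2d},\ |z|\le r\}$. For small $r$, we have $-\Delta u_0\ge F_0>0$ on $\Gamma\setminus\{0\}$. Therefore $u_0>0$ there, since $\Delta u_0\ge0$ at every zero of $u_0$. The function $q(z)=z_1^2-|z|^2/(2d)$ is harmonic on $\R^{2d}$ and vanishes on the lateral boundary of $\Gamma$. For some $\delta>0$ we thus have $u_0\ge\delta q$ on $\partial\Gamma$, and hence on $\Gamma$ by the maximum principle. Along the $z_1$-axis, this contradicts $u_0=o(|z|^2)$.

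\emph{Step 4: $\Omega$ is empty.} Otherwise, since $\Omega$ is open and $Z'$ is countable, some $y\notin Z'$ has a nonempty section $V=\{x:(x,y)\in\Omega\}$. The open set $V$ is disjoint from the nonempty open set $\{x:u_0(x,y)>0\}$, so $\partial V$ disconnects $\T^d$. A countable set cannot do this when $d\ge2$. Thus $\partial V\setminus Z$ is infinite. For each $x$ in this set, $(x,y)\in\partial\Omega$, and Steps 2 and 3 give $\nabla_yc(x,y)=\nabla g_0(y)$. This contradicts (A2).
\end{proof}

For $\lambda>0$ the coupling has no zeros. The next lemma shows that $h$ nevertheless nearly vanishes where the coupling is small.

\begin{lemma}\label{lem:flat}
Under (A1), $\E[h^2\mathbf 1_{\{u\le\tau\}}]\le M(\tau^{1/3}+1/N)$ for every $\tau>0$.
\end{lemma}
\begin{proof}
Call $z$ \emph{$\sigma$-flat} if $N|u(z')-u(z)|\le\sigma$ for all neighbors $z'$ of $z$. Let $\phi_\sigma$ be the truncation to $[-\sigma,\sigma]$. By \eqref{eq:bv},
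\[
\E[\phi_\sigma(D_eu)\,AD_eu]=\E[\phi_\sigma(D_eu)\,D_eh]\le M\sigma .
\]
Expand the left side by \eqref{eq:kato}. All terms are nonnegative. If $z$ is $\sigma$-flat, the term of the edge $\{z-e/N,z\}$ is $\epsilon_e(D_eD_eu(z-e/N))^2$. Since $h(z)=-\sum_e\epsilon_eD_eD_eu(z-e/N)$, we obtain
\begin{equation}\label{eq:flat}
\E[h^2\mathbf 1_{\{\sigma\text{-flat}\}}]\le M\sigma .
\end{equation}

If $u(z)\le\tau$, then $h(z)\ge-M$ and $u\ge0$ show that $u\le\tau':=M(\tau+N^{-2})$ at $z$ and at all its neighbors. When $\tau\le N^{-2}$, every such $z$ is $(M/N)$-flat, and \eqref{eq:flat} suffices.

When $\tau>N^{-2}$, we have $\E[\min(u,\tau')Au]\le M\tau$. Expand this by \eqref{eq:kato} as well. Each point with $u\le\tau$ that is not $\sigma$-flat is an endpoint of an edge whose term is at least $\epsilon_e\sigma^2$. Such points therefore form a fraction at most $M\tau/\sigma^2$ of the grid. Take $\sigma=\tau^{1/3}$ and use \eqref{eq:flat} together with $|h|\le M$.
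\end{proof}

\begin{theorem}\label{thm:lower}
Under (A1)--(A3), there is $\kappa>0$ such that, for all $N\ge3$, $0<\lambda\le1$ and $1\le\ell<n$,
\[
\err_\ell\ge\kappa\,\mu_{\ell+1}^{-5/4}\qquad\text{whenever}\qquad\mu_{\ell+1}\le\kappa\min\{N^2,\exp(\kappa/\lambda)\}.
\]
\end{theorem}
\begin{proof}
We first claim that, for some $\kappa_0\in(0,1)$ and all $t\in N^{-1}\Z$,
\begin{equation}\label{eq:claim}
\omega(t)\ge\kappa_0t\qquad\text{if}\quad\frac1{\kappa_0N}\le t\le\kappa_0\quad\text{and}\quad\lambda\log\frac1t\le\kappa_0 .
\end{equation}
Suppose not. Then there is a sequence of triples $(N,\lambda,t)$ along which
\[
t\to0,\qquad Nt\to\infty,\qquad\lambda\log(1/t)\to0,\qquad\omega(t)=o(t).
\]
Pass to a subsequence as in Lemma \ref{lem:limit}. We will show that the limits are Lipschitz.

\emph{Step 1: an approximate support.} Let $S=\{u>t^4\}$ and $\tilde h=F\mathbf 1_S$. On $S$ we have $|h-\tilde h|=|\nu|\le M\lambda\log(1/t)=o(1)$. Outside $S$, Lemma \ref{lem:flat} gives $\E[|h-\tilde h|^2\mathbf 1_{S^c}]\le M(t^{4/3}+1/N)=o(t)$.

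Fix an $x$-direction $e$ and a small number $s>0$. For each $x$, consider the chain $x_i=x+ite$, where $0\le i\le j=\lfloor s/t\rfloor$. Put
\[
J(x,y)=\max_{0\le i<j}|h(x_{i+1},y)-h(x_i,y)|+2\max_{0\le i\le j}|h-\tilde h|(x_i,y).
\]
Bounding maxima of squares by sums, except for the uniformly small error on $S$, we get
\begin{equation}\label{eq:J}
\E J^2\le Mj\,\omega(t)+(j+1)\,o(t)+o(1)\longrightarrow0 .
\end{equation}
Consecutive values of $\tilde h(\cdot,y)$ along the chain differ by at most $J(x,y)$.

\emph{Step 2: the marginal equation controls $f$.} Let $x_+$ and $x_-$ maximize and minimize $f$ over the chain, and put $\Theta=f(x_+)-f(x_-)$. Since $c$ is Lipschitz,
\begin{equation}\label{eq:order}
F(x_-,y)-Ms\le F(x_i,y)\le F(x_+,y)+Ms\qquad\text{for all }i,y .
\end{equation}
For each $y$, consider $\tilde h(x_+,y)-\tilde h(x_-,y)$. There are three cases.
\begin{itemize}
\item[(i)] All the points $(x_i,y)$ lie in $S$. Then the difference is at least $\Theta-Ms$.
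\item[(ii)] None of them lies in $S$. Then the difference is zero.
\item[(iii)] The chain enters or leaves $S$. At that step, $\tilde h$ changes between $0$ and a value of $F$, so $|F(x_i,y)|\le J$ for some $i$. By \eqref{eq:order}, $F(x_+,y)\ge-J-Ms$ and $F(x_-,y)\le J+Ms$. The same inequalities hold for $\tilde h$, which equals $F$ or $0$. Hence the difference is at least $-2J-Ms$.
\end{itemize}
The function $u$ is uniformly Lipschitz. So if $s$ is below a fixed constant and $t$ is small, case (i) occurs whenever $u(x,y)\ge\theta$. By \eqref{eq:row} and \eqref{eq:theta},
\[
Ms\ge p(x_+)-p(x_-)=\E_y[h(x_+,y)-h(x_-,y)]\ge\theta\,\Theta-Ms-3\,\E_yJ .
\]
Thus $\Theta\le M(s+\E_yJ)$.

Along the chain, $F(\cdot,y)$ varies by at most $\Theta+Ms$. In each of the three cases, $\tilde h(\cdot,y)$ then varies by at most $2(\Theta+Ms+J)$. Therefore
\[
|f(x+jte)-f(x)|+|h(x+jte,y)-h(x,y)|\le M(s+J+\E_yJ).
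\]

\emph{Step 3: the limit.} Test the last inequality against continuous functions, and use \eqref{eq:J} and $jt\to s$. We find that translation by $se$ changes $f_0$ and $h_0$ by at most $Ms$ almost everywhere. This holds for every small $s$ and every $x$-direction. By symmetry, it holds for $g_0$ and $h_0$ in the $y$-directions. Hence $f_0,g_0,h_0$, and with them $\nu_0$, have Lipschitz representatives.

Proposition \ref{prop:rigidity} now gives $\nu_0=0$. Then $w=u_0-\ulin$ has zero marginals, and $A_0w$ is a sum of a function of $x$ and a function of $y$. So $\int wA_0w=0$, and $\ulin=u_0\ge0$. This contradicts (A3) and proves \eqref{eq:claim}.

\emph{Step 4: from the modulus to the tail.} By \eqref{eq:omega}, $\omega(t)\le M\sum_\xi\min\{1,t^2|\xi|^2\}|\hat h(\xi)|^2$. For $0<\delta\le\kappa_0$, the bound \eqref{eq:tail} gives
\[
\sum_{|\xi|\le\delta/t}t^2|\xi|^2|\hat h(\xi)|^2\le t^2\int_0^{\delta/t}2\rho\,T(\rho)\,d\rho\le M\delta t,\qquad T\Bigl(\frac1{\delta t}\Bigr)\le M\delta t .
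\]
Fix $\delta$ sufficiently small. For $t$ as in \eqref{eq:claim}, the band $\delta/t<|\xi|<1/(\delta t)$ then carries at least $\kappa t$ of $\sum|\hat h|^2$. It therefore carries at least $\kappa t^5$ of $\sum|\hat u|^2$.

If $1\le R\le\frac\delta2\min\{\kappa_0N,\exp(\kappa_0/\lambda)\}$, the interval $[\delta/(2R),\delta/R]$ contains an admissible $t\in N^{-1}\Z$. For these $R$,
\begin{equation}\label{eq:lowtail}
\sum_{|\xi|>R}|\hat u(\xi)|^2\ge\kappa R^{-5}.
\end{equation}
Take $R=\mu_{\ell+1}^{1/2}$ and apply \eqref{eq:sandwich}.
\end{proof}

For $d\ge2$ and sufficiently weak penalties, Theorem \ref{thm:lower} applies to the cost of Remark \ref{rem:example}. So even a cost made of the lowest frequencies produces a coupling whose error decays only like $\mu_{\ell+1}^{-5/4}$ throughout the stated range.

\subsection{The Role of Entropy and of the Constraint}
The largest eigenvalue is of order $N^2$, so the restriction $\mu_{\ell+1}\le\kappa N^2$ still allows a fixed fraction of all eigenvectors. The next result shows that neither (A3) nor the restriction involving $\lambda$ can be dropped.

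\begin{proposition}\label{prop:range}
Assume (A1).
\begin{itemize}
\item[(i)] We always have $\err_\ell\le M\exp(M/\lambda)\,\mu_{\ell+1}^{-3/2}$.
\item[(ii)] If $\min\ulin>0$, then $\err_\ell\le M\mu_{\ell+1}^{-3/2}$ for all sufficiently large $N$ and small $\lambda$.
\end{itemize}
\end{proposition}
\begin{proof}
Suppose $u\ge\delta$, where $0<\delta\le1$. Then $|D_e\nu|\le M/\delta$ by Lemma \ref{lem:bounds}. By \eqref{eq:row} and \eqref{eq:kkt}, the same bound holds for $D_ef$, $D_eg$ and $D_eh$. Hence $\sum|\xi|^2|\hat h(\xi)|^2\le M/\delta^2$, and \eqref{eq:sandwich} gives $\err_\ell\le M\delta^{-1}\mu_{\ell+1}^{-3/2}$.

For (i), the bound $\nu\le M$ allows $\delta=\exp(-M/\lambda)$. For (ii), $\ulin$ solves \eqref{eq:limit} with $\nu_0=0$. Thus $u\to\ulin$ uniformly by Lemma \ref{lem:limit}, and $\delta$ can be taken constant.
\end{proof}

By (i), the lower bound in Theorem \ref{thm:lower} fails once $\mu_{\ell+1}$ exceeds $\exp(M/\lambda)$ for a large enough $M$. By (ii), under (A1) and (A2), the continuum limit improves on the exponent $5/4$ when it is a strictly positive linear filter of the cost, and by Theorem \ref{thm:lower} it does not when that filter takes a negative value.

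\section{Extensions}\label{sec:extensions}

\subsection{Arbitrary Low-Rank Approximations}
One might try to beat \eqref{eq:main} by adapting the basis to the coupling, as the low-rank versions of optimal transport and LapOT do \cite{scetbon,shks}. In the worst case this gains only a constant. Let
\[
\err^{\mathrm{opt}}_\ell=\min_{\operatorname{rk}Q\le\ell}\|\pi^\star-Q\|_{\mathrm F}/\|\pi^\star\|_{\mathrm F}.
\]
A lower bound on this quantity also applies to all couplings of nonnegative rank at most $\ell$.

\begin{theorem}\label{thm:rank}
Under (A1), $\err^{\mathrm{opt}}_\ell\le M\ell^{-5/(2d)}$. For every $d\ge2$, there is an instance with uniform marginals that satisfies (A1)--(A3) and for which
\[
\lim_{N\to\infty,\ \lambda\to0}\err^{\mathrm{opt}}_\ell\ge\kappa\,\ell^{-5/(2d)}\qquad\text{for every }\ell\ge1 .
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and $\mu_{\ell+1}\asymp\ell^{2/d}$.

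For the lower bound, let $\psi$ be even and $1$-periodic, with $\psi(s)=s^2$ on $[0,\frac14]$ and $\psi(s)=\frac18-(\frac12-s)^2$ on $[\frac14,\frac12]$. Put $c(x,y)=\sum_i\psi(x_i-y_i)$. Then $\psi\in C^1$ and $\psi'$ is at most two-to-one, so (A2) holds. Write $v=x-y\in[-\frac12,\frac12)^d$ and $r=\frac14$. Let
\[
\varphi(v)=\gamma\,(r^2-|v|^2)_+^2,\qquad\epsilon_x=\epsilon_y=\frac1{8\gamma(d+2)},
\]
where $\gamma$ is chosen so that $\int\varphi=1$. For $u_0(x,y)=\varphi(x-y)$, differentiation gives
\[
A_0u_0=\Bigl(\frac{d\,r^2}{d+2}-|v|^2\Bigr)\mathbf 1_{\{|v|<r\}}.
\]
We have $c=|v|^2$ on $\{|v|<r\}$ and $c\ge r^2$ elsewhere. So $u_0$ solves \eqref{eq:limit}, with $f_0\oplus g_0=dr^2/(d+2)$. If $\ulin$ were nonnegative, uniqueness would give $u_0=\ulin$. This is impossible, since $A_0u_0$ has a jump and $A_0\ulin$ is continuous. Hence (A3) holds.

By Lemma \ref{lem:limit}, $\err^{\mathrm{opt}}_\ell$ converges to the relative Hilbert--Schmidt error of the best rank-$\ell$ approximation of convolution with $\varphi$. The singular values of this operator are $|\hat\varphi(k)|$, $k\in\Z^d$. Passing to the limit in \eqref{eq:lowtail} gives $\sum_{|k|>R}|\hat\varphi(k)|^2\ge\kappa R^{-5}$ for all $R\ge1$.

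By \cite[Chapter IV, Theorem 4.15]{sw}, $\hat\varphi(k)$ is a constant multiple of $|k|^{-d/2-2}J_{d/2+2}(2\pi r|k|)$, where $J_{d/2+2}$ is the Bessel function. As $J_{d/2+2}(s)=O(s^{-1/2})$, we have $|\hat\varphi(k)|^2\le M|k|^{-d-5}$. After any $\ell$ singular values are removed, the squares of the others therefore sum to at least
\[
\kappa R^{-5}-M\ell R^{-d-5}.
\]
Choosing $R$ to be a large constant multiple of $\ell^{1/d}$ gives the claim, by the Eckart--Young theorem.
\end{proof}

Thus, in this model, relative accuracy $\delta$ takes rank of order $\delta^{-2d/5}$ in the worst case. The estimate \eqref{eq:source} guarantees only rank of order $\delta^{-d}$.

\subsection{Arbitrary Graphs}
The proof of Theorem \ref{thm:upper} uses the geometry of the grid. Without geometry, \eqref{eq:source} can still be improved, but only to the exponent $1$. The upper bound below is the $H^2$ argument of \cite{bs} applied to \eqref{eq:lapot}.

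\begin{proposition}\label{prop:graphs}
Let $L_X,L_Y$ be arbitrary graph Laplacians, and let $a,b$ be positive and constant on connected components. For all $\lambda_x,\lambda_y,\lambda>0$ and all $\ell$ with $\mu^X_{\ell+1}>0$,
\[
\|\pi^\star-P_{X,\ell}\pi^\star\|_{\mathrm F}\le\frac{\|C\|_{\mathrm F}}{2\lambda_x\mu^X_{\ell+1}} .
\]
This is attained up to an absolute constant by instances on connected graphs with $C=P_{X,\ell}CP_{Y,\ell}$, with $\|C\|_{\mathrm F}$ and $\lambda_x$ of order one, and with $\mu^X_{\ell+1}\to\infty$.
\end{proposition}
\begin{proof}
Put $\mathcal AP=2\lambda_xL_XP+2\lambda_yPL_Y$. Optimality gives $\mathcal A\pi^\star+\lambda\log\pi^\star+C=f\oplus g$. The matrix $\mathcal A\pi^\star$ has zero row and column sums, since $L_Xa=0$ and $L_Yb=0$. Also $\langle\log\pi^\star,\mathcal A\pi^\star\rangle\ge0$, since the logarithm is increasing. Pairing the optimality equation with $\mathcal A\pi^\star$ thus gives $\|\mathcal A\pi^\star\|_{\mathrm F}\le\|C\|_{\mathrm F}$. Expansion in the eigenvectors of $L_X$ and $L_Y$ proves the bound.

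For sharpness, let both graphs be the path on four vertices with edge weights $(W,1,W)$, where $W\to\infty$. Then $\mu_2=W+1-\sqrt{W^2+1}\to1$ and $\mu_3=2W$. The second eigenvector is $\phi=(1,q,-q,-1)$, with $q=1-\mu_2/W$. Take uniform marginals, $\lambda_x=\lambda_y=\frac12$, $\ell=2$ and $C=-\phi\phi^\top$. Let $P$ be block diagonal, with both blocks equal to
\[
\begin{pmatrix}\frac18+\sigma&\frac18-\sigma\\[2pt] \frac18-\sigma&\frac18+\sigma\end{pmatrix},\qquad\sigma=\frac{(1-q)^2}{16W+4}.
\]
Put $\Xi=\mathcal AP+C$ and $f_i=\Xi_{ii}/2$. Then $\Xi_{11}+\Xi_{22}-2\Xi_{12}=(16W+4)\sigma-(1-q)^2=0$. By symmetry, $\Xi=f\oplus f$ on both diagonal blocks. Moreover, $f\oplus f\le-\frac34+o(1)$ everywhere, while $\Xi\ge\frac34-o(1)$ off these blocks. Hence, for large $W$, $P$ is optimal for $\lambda=0$. It is the only minimizer, because the graphs are connected.

The vector $(1-q,0,-2,1+q)$ has norm at most $3$ and is orthogonal to the first two eigenvectors. Its inner product with the first column of $P$ is at least $(1-q)/8$. Therefore $\|P-P_{X,2}P\|_{\mathrm F}\ge\mu_2/(12\mu_3)$. As $\pi^\star\to P$ when $\lambda\to0$, half of this bound holds for $\pi^\star$ when $\lambda>0$ is small enough.
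\end{proof}

\paragraph{Discussion.}
The exponent $1/2$ in \eqref{eq:source} improves to exactly $1$ over all graphs with block-constant marginals, and to exactly $5/4$ in the grid model. The constant in Theorem \ref{thm:lower} comes from compactness and is not explicit, and we have not tracked the dependence of the constants on $\epsilon_x,\epsilon_y$. We do not prove the exponent $5/4$ for irregular point clouds or for the RBF graphs used in the experiments of \cite{shks}.

\begin{thebibliography}{99}
\bibitem{bk} H. Brezis and D. Kinderlehrer. The smoothness of solutions to nonlinear variational inequalities. \emph{Indiana Univ. Math. J.}, 23:831--844, 1974.
\bibitem{bs} H. Brezis and G. Stampacchia. Sur la r\'egularit\'e de la solution d'in\'equations elliptiques. \emph{Bull. Soc. Math. France}, 96:153--180, 1968.
\bibitem{bstrauss} H. Brezis and W. A. Strauss. Semi-linear second-order elliptic equations in $L^1$. \emph{J. Math. Soc. Japan}, 25:565--590, 1973.
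\bibitem{caffarelli} L. A. Caffarelli. A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets. \emph{Boll. Un. Mat. Ital. A (5)}, 18:109--113, 1981.
\bibitem{ckx} X. Cheng, L. Koch, and H. Xiao. Global regularity and sparsity for regularised optimal transport. arXiv:2610.01928, 2026.
\bibitem{courty} N. Courty, R. Flamary, D. Tuia, and A. Rakotomamonjy. Optimal transport for domain adaptation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 39:1853--1865, 2017.
\bibitem{dls} L. De Pascale, J. Louet, and F. Santambrogio. The Monge problem with vanishing gradient penalization: vortices and asymptotic profile. arXiv:1407.7022, 2014.
\bibitem{ferradans} S. Ferradans, N. Papadakis, G. Peyr\'e, and J.-F. Aujol. Regularized discrete optimal transport. \emph{SIAM J. Imaging Sci.}, 7:1853--1882, 2014.
\bibitem{gsgk} A. Gonz\'alez-Sanz, R. S. Gvalani, and L. Koch. Sharp local sparsity of regularized optimal transport. arXiv:2604.00843, 2026.
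\bibitem{gsn} A. Gonz\'alez-Sanz and M. Nutz. Sparsity of quadratically regularized optimal transport: scalar case. arXiv:2410.03353, 2024.
\bibitem{moameni} A. Moameni. A characterization for solutions of the Monge--Kantorovich mass transport problem. \emph{Math. Ann.}, 365:1279--1304, 2016.
\bibitem{shks} G. Samberg, Y. Hur, Y. Khoo, and N. Sharon. Cluster-aware matching via Laplacian optimal transport. arXiv:2607.16178, 2026.
\bibitem{scetbon} M. Scetbon, M. Cuturi, and G. Peyr\'e. Low-rank Sinkhorn factorization. In \emph{International Conference on Machine Learning}, 2021.
\bibitem{sw} E. M. Stein and G. Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:bounds}}\label{app:bounds}

\paragraph{Average Bounds.}
Let $w(x,y)=\alpha_N(x)\beta_N(y)$. It has the same marginals as $u$, and it satisfies $\kappa\le w\le M$ and $|Aw|\le M$. By \eqref{eq:kkt} and Jensen's inequality, $\E[uF]=\E[uAu]+\lambda\E[u\log u]\ge0$. Equality of the marginals then gives $\E[wF]\ge-M$, and so
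\[
\E[w\nu]=\E[uAw]-\E[wF]\le M .
\]
The negative part of $\nu$ is at most $u$. Hence $\E|\nu|\le M$. Averaging \eqref{eq:kkt} gives $|\E f|=|\E g|\le M$, and \eqref{eq:row} then gives $\E|f|\le M$. Jensen's inequality also gives $-\E_y\nu\le\lambda\log\alpha_N$, so $f\le M$ by \eqref{eq:row}. The same bounds hold for $g$. In particular, $F\le M$.

\paragraph{Upper Bound on the Density.}
For any grid function $v$,
\begin{equation}\label{eq:duhamel}
v=\exp(-A)v+\int_0^1\exp(-sA)Av\,ds .
\end{equation}
The operators $\exp(-sA)$ are Markov. By Fourier expansion, $|\exp(-A)v|\le\E|v|\sum_\xi\exp(-\kappa|\xi|^2)\le M\E|v|$. Take $v=(u-1)_+$, so that $\E v\le1$. Kato's inequality gives $Av\le\mathbf 1_{\{u>1\}}h\le M$, because $h\le F$ where $u>1$. Thus \eqref{eq:duhamel} yields $u\le M$. In particular, \eqref{eq:theta} holds.

\paragraph{Lower Bound on the Potentials.}
Let $f_*=\min f=f(x_*)$. We may assume $f_*<0$. Put $v(y)=\min_xu(x,y)$. At an $x$ attaining this minimum, $L_xu(x,y)\le0$ and $L_yu(x,y)\le Lv(y)$. Therefore
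\[
\epsilon_yLv(y)\ge f_*+g(y)-M-\lambda\log v(y).
\]
Sum this over $B=\{y:\lambda\log v(y)<f_*\}$. Since $B$ is a sublevel set of $v$, we have $\sum_BLv\le0$. Hence
\[
\E(f_*-\lambda\log v)_+\le\E|g|+M\le M .
\]
Now $h(x_*,y)\le(f_*-\lambda\log v(y))_++M$ for every $y$. Moreover, $h(x_*,y)\le f_*+M$ whenever $u(x_*,y)\ge\theta$. By \eqref{eq:row} and \eqref{eq:theta},
\[
-M\le p(x_*)=\E_yh(x_*,y)\le\theta f_*+M .
\]
So $f\ge-M$, and likewise $g\ge-M$. Thus $|F|\le M$.

At a minimum of $u$ we have $h\le0$, so $\max\nu\le-\min F\le M$. The bound $u\le M$ gives $\nu\ge-M$. Hence $|\nu|\le M$ and $|h|\le M$.

\paragraph{Gradient Bound.}
The kernel of $\exp(-sA)$ is a product of laws of continuous-time simple random walks on cycles. On $\Z$, each of these laws is unimodal, with largest value at most $M/(N\sqrt s)$. Its $\ell^1$ distance from its unit shift is twice its largest value, and wrapping onto the cycle cannot increase this distance. Hence
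\[
\|D_e\exp(-sA)v\|_\infty\le Ms^{-1/2}\|v\|_\infty .
\]
Apply $D_e$ to \eqref{eq:duhamel} with $v=u$. Since $u$ and $h=Au$ are bounded, we obtain $|D_eu|\le M$. \qed

\end{document}
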